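\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SetUp}{\mathsf{SetUp}}
\newcommand{\KeyGen}{\mathsf{KeyGen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\dk}{\mathsf{dk}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\valid}{\mathsf{valid}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\Rel}{\mathsf{Rel}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Net}{\mathsf{Net}}
\newcommand{\Poly}{\mathsf{Poly}}
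\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\negl}{negl}
\DeclareMathOperator{\tp}{top}

\title{Hiding a Quadratic Function Requires Quadratic Ciphertexts\\ in Generic Bilinear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional encryption from pairings can evaluate a quadratic neural network on an encrypted input of dimension $n$ with ciphertexts of $O(n)$ group elements, but the decryption key discloses the network. The network can be hidden by encrypting all the quadratic monomials of the input. We prove that this is optimal in the generic bilinear group model: every collusion-resistant function-hiding scheme has ciphertexts of $\Omega(n^2)$ group elements, even for binary inputs and networks with two hidden neurons.
More generally, for constants $k$ and $d\ge 2$, hiding a polynomial of degree $k$ with a generic $d$-linear map requires $\Omega(n^{k/(d-1)})$ group elements. For pairings this is tight in every degree. When the polynomial is public and defined over an exponentially large field, $\Omega(n^{k/d})$ elements are required. In particular, generic pairings do not give functional encryption with linear-size ciphertexts for cubic polynomials over $\Z_p$.
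The bounds hold in Shoup's model, with prime order, sparse labels and a random oracle, for security against adversaries limited only in their number of queries. They assume nothing about the algebraic form of the scheme. Our adversaries run the honest decryption algorithm and train a classifier on what it observes.
\end{abstract}

\section{Introduction}

When a model is evaluated on private data by a third party, there are usually two things to protect: the data and the model. Functional encryption (FE) \cite{BSW11} addresses the first. A key for a function $f$ turns an encryption of $x$ into $f(x)$, with no interaction. In the secret-key setting, a \emph{function-hiding} scheme also addresses the second, since its keys conceal $f$ \cite{SSW09,BS15}.

Pairings give two practical extensions of FE for inner products. One can hide the function \cite{BJK15,DDM16,Lin17,KLM18}, or one can evaluate quadratic functions while keeping ciphertexts linear in the input length \cite{BCFG17,Lin17,Gay20,Wee20}. Ryffel, Dufour-Sans, Gay, Bach and Pointcheval \cite{RDGBP19} built a quadratic scheme with ciphertexts of $4n+1$ group elements and used it to run the first layers of a neural network on encrypted images. They closed with two cryptographic questions: whether more functions can be supported, and whether the function can be hidden so as to protect a sensitive network.

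Both can be done by listing monomials, at the price of much longer ciphertexts. It is tempting to say that this price must be paid because a pairing offers one multiplication, which cannot be used twice. But decryption need not be a single pairing product, and this kind of reasoning can fail: pairings do support cubic \emph{access policies} with linear-size parameters \cite{Wee21}. We prove lower bounds for both questions that apply to arbitrary decryption algorithms in generic groups, the setting in which the scheme of \cite{RDGBP19} is proved secure.

\subsection{Use cases}

\textbf{Proprietary models.} A company stores encrypted records on a server and gives it keys to score them. It would like the server to learn the scores, but neither the records nor the weights. Our results determine, up to a constant factor, how much storage this takes with generic pairings.

\textbf{Deeper encrypted networks.} The outputs of the encrypted layers are seen in the clear, and they can disclose unintended features of the input \cite{RDGBP19}. Encrypting more layers would help. A second square activation raises the degree to four, so one needs to know the cost of FE in that degree.

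\subsection{Our contributions}

Our main result is that function-hiding FE for quadratic functions in generic bilinear groups needs ciphertexts of $\Omega(n^2)$ group elements. It already holds for the difference of two squared neurons. The same theorem gives the optimal bound in every constant degree. Our second result is a lower bound for public functions over large fields. Table~\ref{tab:results} summarizes the case of pairings.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Function & Class & Known upper bound & Our lower bound\\
\midrule
hidden & two square neurons, small integers & $O(n^2)$ & $\Omega(n^2)$\\
hidden & degree $k$, binary inputs & $O(n^k)$ & $\Omega(n^k)$\\
public & degree $k$ over $\Z_p$ & $O(n^{\lceil k/2\rceil})$ & $\Omega(n^{k/2})$\\
\bottomrule
\end{tabular}
\caption{Ciphertext size, in group elements, in generic bilinear groups of order $p$.}\label{tab:results}
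\end{table}

The last line shows that the scheme of \cite{RDGBP19}, applied to monomials of degree at most $k/2$, is asymptotically optimal over $\Z_p$ for every even $k$. It also excludes cubic FE over $\Z_p$ with linear-size ciphertexts. Compact cubic FE is the tool that Lin and Tessaro \cite{LT17} obtain from trilinear maps in their construction of obfuscation.

The closest earlier results concern settings without pairings. Hajiabadi, Langrehr, O'Neill and Wang \cite{HLOW24} separated secret-key inner-product FE from random oracles. Hajiabadi, Langrehr and Wang \cite{HLW26} ruled out function-hiding inner-product FE in pairing-free generic groups. Their result covers polynomial-size message spaces in Maurer's model, and is stated for super-polynomial ones in Shoup's model. The case $d=1$ of our theorem gives an impossibility in Shoup's model already for binary vectors of length two. \"Unal \cite{Unal20} and Tairi and \"Unal \cite{TU24} proved lower bounds for lattice-based schemes of a prescribed algebraic form. We know of no earlier super-linear bound for the problems of Table~\ref{tab:results} when a pairing is available.

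Our adversaries make polynomially many queries but use unbounded computation, as is usual for generic groups. The results therefore do not cover schemes that rely on further hardness assumptions or on the code of the group operations, such as those derived from general-purpose FE \cite{JLS21,BS15}.

\section{Background Knowledge}

\subsection{Quadratic Networks and Polynomials}

The encrypted network of \cite{RDGBP19} computes weighted sums of squares of linear forms. We use a very small instance. The class $\Net_n$ consists of the functions
\[
\vec x\longmapsto \langle \vec w_1,\vec x\rangle^2-\langle \vec w_2,\vec x\rangle^2,
\qquad \vec x,\vec w_1,\vec w_2\in\{-3,\dots,3\}^n .
\]
The class $\Poly_{n,k}$ consists of the integer polynomials of degree at most $k$ with coefficients in $\{-1,0,1\}$, evaluated on $\{0,1\}^n$. For a finite field $\F$, the class $\Poly_{n,k}(\F)$ consists of all polynomials of degree at most $k$ on $\F^n$. Throughout, $k$ is a constant and $n$ is at most polynomial in the security parameter $\lambda$.

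\subsection{Functional Encryption in Generic Groups}

We work in Shoup's model \cite{Shoup97}, with groups of prime order $p\ge 2^\lambda$ and a multilinear map of constant degree $d$. The case $d=2$ includes symmetric and asymmetric pairings, and $d=1$ means that there is no pairing. Group elements are represented by random strings of $\ell\ge 2\log_2p$ bits. Algorithms may hash these strings, branch on them, or use them as one-time pads. A random oracle with values in bit strings is available, but there is no oracle for hashing into the groups. Appendix~\ref{app:model} gives the formal definition. Schemes in Maurer's model \cite{Maurer05}, which is used in \cite{RDGBP19}, carry over to Shoup's model together with their security \cite{Zha22}.

A secret-key FE scheme consists of stateless polynomial-time oracle algorithms
\[
\msk\gets\SetUp(1^\lambda),\qquad \dk\gets\KeyGen(\msk,f),\qquad \ct\gets\Enc(\msk,x),
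\]
and a deterministic polynomial-time oracle algorithm $\Dec$. Correctness means that $\Dec(\dk,\ct)=f(x)$ with probability $1-\negl(\lambda)$, uniformly in $f$ and $x$. Public parameters can be appended to the keys, so public-key schemes are a special case.

We say that ciphertexts have \emph{size $s$} if they are at most $s\ell$ bits long, where $s\ge1$ is a polynomially bounded integer. Thus size is measured in group elements, but the content of a ciphertext is arbitrary.

\subsection{Indistinguishability and security}

A weak, non-adaptive notion is enough for us. The adversary submits polynomially long lists of pairs of functions $(f^0,f^1)$ and pairs of messages $(x^0,x^1)$, with $f^0(x^0)=f^1(x^1)$ for every combination. It receives a key for each $f^\beta$ and an encryption of each $x^\beta$, makes polynomially many oracle queries, and outputs a bit. Its advantage is the difference between the probabilities that it outputs $1$ for $\beta=1$ and for $\beta=0$. Probabilities include the choice of the oracles.

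The scheme is \emph{function-hiding} if every such adversary has negligible advantage. It is \emph{message-hiding} if this holds for adversaries that always take $f^0=f^1$. The number of keys is not bounded in advance.

\section{Our Context for Lower Bounds}

\subsection{Hidden functions}

The number of functions in a class does not determine its cost. For example, equality tests on a huge domain can be hidden with short ciphertexts \cite{SSW09}. What turns out to be expensive is to offer both an equality test and an inequality test, while concealing which one is applied. We write $[P]$ for the truth value of a statement $P$.

\begin{definition}[Cross]
A class contains a \emph{cross of size $N\ge1$} if it has messages $x_1,\dots,x_N$ and $y_1,\dots,y_N$, functions $c_0,c_1$ and $(f_{ij})_{1\le i,j\le N}$, and two distinct outputs, written $0$ and $1$, such that for all $i,j,a,b$ and $v\in\{0,1\}$,
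\[
f_{ij}(x_a)=[i\ne a],\qquad f_{ij}(y_b)=[j=b],\qquad c_v(x_a)=c_v(y_b)=v .
\]
\end{definition}

The messages $x_a$ and $y_b$ both give $0$ on the row $(f_{aj})_{j\neq b}$, and both give $1$ on the column $(f_{ib})_{i\ne a}$. At the center they differ: $f_{ab}(x_a)=0$ and $f_{ab}(y_b)=1$.

\begin{theorem}[Hidden functions]\label{thm:hidden}
Consider a function-hiding FE scheme in the generic $d$-linear group model, with ciphertexts of size $s$, for a class that contains a cross of polynomially bounded size $N$. For all large enough $\lambda$,
\[
\binom{3s+d-1}{d-1}\ \ge\ \frac N2+1 .
\]
In particular, $s\ge N/6$ if $d=2$, and no such scheme exists if $d=1$.
\end{theorem}

\subsection{Public functions}

Pairing-based schemes usually accept all inputs over $\Z_p$, but recover the result only when it is small. The next theorem allows for this.

\begin{theorem}[Public functions]\label{thm:public}
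Let $|\F|\ge2^\lambda$ and $n\ge 2(k+2)$. Consider a message-hiding FE scheme for $\Poly_{n,k}(\F)$ in the generic $d$-linear group model, with ciphertexts of size $s$. Correctness is needed only when $f(x)\in\{0,1\}$. For all large enough $\lambda$,
\[
\binom{3s+d}{d}\ \ge\ \frac14\left\lfloor\frac n{k+2}\right\rfloor^k .
\]
In particular, $s=\Omega(n^{k/d})$.
\end{theorem}

\subsection{Learning from decryption transcripts}

The complete proofs are in the appendices. We describe their four steps here.

\textbf{Counting relations.} A ciphertext of size $s$ supplies at most $m=3s$ new group elements. Regard their exponents as variables, and the exponents in the keys as constants. Each equality observed during decryption is then a polynomial relation of degree at most $d$ in $m$ variables. These relations span a space of dimension $O(m^d)$. Suppose that $N$ is much larger. On an encryption of $x_a$, for most $b$, the relations found with the key for $f_{ab}$ follow from those found with the rest of its row. On an encryption of $y_b$, the same holds for the column.

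\textbf{Predicting the missing key.} An adversary who holds the row and the column therefore observes enough to determine the output of the central key. Computing that output takes secret advice, including the central key itself. But the advice has polynomial length and is the same for all ciphertexts. By training on labeled ciphertexts, the adversary finds a classifier that does almost as well, and so distinguishes $x_a$ from $y_b$.

\textbf{Removing one degree.} A monomial of degree $d$ in the variables leaves no room for a factor from the key. The top-degree part of a relation is thus independent of the exponents hidden in the key. We first decrypt with a large pool of keys for $c_0$ and $c_1$, until new top-degree parts become rare. On a fixed message, function hiding makes a key for $f_{ij}$ look like one more key from this pool. It therefore brings no new top-degree part either, and only $O(m^{d-1})$ dimensions remain.

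\textbf{Isolating the keys.} In Shoup's model, two decryptions can also be correlated through the strings that they both encounter. We show that the pool already sees every such string. For Theorem~\ref{thm:hidden} this again follows from function hiding. For Theorem~\ref{thm:public} we obtain it by randomizing the cross.

Several ingredients are classical. Collecting shared oracle queries goes back to Impagliazzo and Rudich \cite{IR89}, and was developed for secret-key FE in \cite{HLOW24}. Learning a spanning set of relations in constant-degree graded groups is due to Pass and shelat \cite{Ps16}. The training step is Occam's razor \cite{BEHW87}. What we add is the cross, the use of the pool to remove a degree, and the isolation arguments.

\section{Results for Networks and Polynomials}

In this section, $e_1,\dots,e_\nu$ are the unit vectors of length $\nu$, and unused coordinates are zero. All statements are for large enough $\lambda$.

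\begin{corollary}[Two hidden neurons]
In generic bilinear groups, every function-hiding scheme for $\Net_n$, $n\ge 12$, has ciphertexts of size at least $\frac16\lfloor (n-2)/4\rfloor^2$ and keys of size at least $\frac16\lfloor (n-4)/8\rfloor^2$. The ciphertext bound holds even if only binary inputs are supported.
\end{corollary}

\begin{proof}
Let $\nu=\lfloor (n-2)/4\rfloor$. Split the input into coordinates $U,V$ and blocks $X_1,X_2,Y_1,Y_2$ of length $\nu$. For $a,b,i,j\in\{1,\dots,\nu\}^2$, put
\begin{align*}
x_a&=(1,0,e_{a_1},e_{a_2},0,0), & A_j&=3U-V+2Y_{1,j_1}+2Y_{2,j_2},\\
y_b&=(0,1,0,0,e_{b_1},e_{b_2}), & B_i&=V-U+2X_{1,i_1}+2X_{2,i_2},
\end{align*}
and $f_{ij}=A_j^2-B_i^2$. On $x_a$ we have $A_j=3$, while $B_i=3$ if $i=a$ and $B_i=\pm1$ otherwise. On $y_b$ we have $B_i=1$, while $A_j=3$ if $j=b$ and $A_j=\pm1$ otherwise. With $c_0=0$ and $c_1=(3U+3V)^2-(U+V)^2$, this is a cross of size $\nu^2$ with outputs $0$ and $8$. Apply Theorem~\ref{thm:hidden}.

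The definition of function hiding is symmetric in keys and ciphertexts. To bound the keys, it is therefore enough to find a cross in which networks play the role of messages. Take the cross above in dimension $\lfloor n/2\rfloor$. Turn each message $z$ into the network with weights $(z,0)$ and $(0,z)$, and each network $(\vec w_1,\vec w_2)$ into the concatenated input. All outputs are preserved.
\end{proof}

\begin{corollary}[Hidden polynomials]
In generic $d$-linear groups with $d\ge2$, every function-hiding scheme for $\Poly_{n,k}$ has ciphertexts of size $\Omega(n^{k/(d-1)})$.
\end{corollary}

\begin{proof}
Let $\nu=\lfloor (n-1)/(2k)\rfloor$. Use one coordinate $U$ and blocks $X_1,\dots,X_k,Y_1,\dots,Y_k$ of length $\nu$. For $a,b\in\{1,\dots,\nu\}^k$, the message $x_a$ has $U=1$, $X_t=e_{a_t}$ and $Y_t=0$. The message $y_b$ has $U=0$, $X_t=0$ and $Y_t=e_{b_t}$. The constants $0$, $1$ and the polynomials
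\[
f_{ij}=U-\prod_{t=1}^kX_{t,i_t}+\prod_{t=1}^kY_{t,j_t}
\]
form a cross of size $\nu^k$. Theorem~\ref{thm:hidden} gives $(3s+1)^{d-1}\ge\nu^k/2$.
\end{proof}

\begin{corollary}[No pairing]
For $d=1$ there is no function-hiding scheme for inner products of vectors in $\{0,1\}^2$, over the integers or modulo any $q\ge2$.
\end{corollary}

\begin{proof}
The vectors $x_1=(1,0)$, $y_1=f_{11}=(0,1)$, $c_0=(0,0)$ and $c_1=(1,1)$ form a cross of size $1$.
\end{proof}

\textbf{Tightness for pairings.} Function-hiding inner-product FE in dimension $L$, with polynomially bounded outputs, exists with keys and ciphertexts of $O(L)$ group elements \cite{DDM16,Lin17,KLM18}. Applied to the vector of monomials, it gives size $O(n^2)$ for $\Net_n$ and $O(n^k)$ for $\Poly_{n,k}$. For public functions, a polynomial of degree $k$ is a quadratic form in the monomials of degree at most $\lceil k/2\rceil$. The quadratic schemes of \cite{BCFG17,RDGBP19} then give size $O(n^{\lceil k/2\rceil})$ over $\Z_p$, with correctness for small outputs.

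\section{Conclusion}

In generic bilinear groups, the short ciphertexts of quadratic FE are incompatible with hiding the function. Listing the monomials is optimal, even for a network with two hidden neurons. For public polynomials over $\Z_p$, two is the largest degree that admits linear-size ciphertexts.

We have not closed the gap for public functions of odd degree, which is between $n^{3/2}$ and $n^2$ for cubics. Theorem~\ref{thm:public} also uses inputs and coefficients from a large field, and we do not prove it for small integers. It would be useful to extend both theorems to models with hashing into the groups, and to find the weakest additional assumption that hides a quadratic network with short ciphertexts.

\appendix

\section{Generic groups and learning tools}

\subsection{Formal definition of the model}\label{app:model}

There is a fixed finite set of \emph{types}. Each type $\tau$ has a degree $\deg\tau\in\{1,\dots,d\}$. Some pairs of types have a product $\tau*\tau'$, of degree $\deg\tau+\deg\tau'$. For an asymmetric pairing, the types are $1,2,T$, of degrees $1,1,2$, and $1*2=T$.

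Let $p\ge2^\lambda$ be prime and let $\ell\ge2\log_2p$ be polynomial in $\lambda$. For each type, choose an independent uniform injection $\sigma_\tau:\Z_p\to\{0,1\}^\ell$. A \emph{label} is a pair $h=(\tau,\sigma_\tau(a))$, and we write $\log h=a$. The following queries are available.
\begin{itemize}[noitemsep]
\item $\valid(h)$ tells whether $h$ is a label.
\item $\mathsf{gen}(\tau,a)$ returns the label of type $\tau$ with logarithm $a$.
\item $\mathsf{add}(h,h',a,a')$, for labels of one type, returns the label of that type with logarithm $a\log h+a'\log h'$.
\item $\mathsf{pair}(h,h')$ returns the label of the product type with logarithm $\log h\cdot\log h'$.
\item $\hash(w)$ evaluates an independent random function from $\{0,1\}^*$ to $\{0,1\}^\ell$.
\end{itemize}
We call $\mathsf{gen}$, $\mathsf{add}$ and $\mathsf{pair}$ the \emph{group queries}. If a ring element $F_h$ is attached to each operand, the \emph{value} of such a query under $F$ is respectively $a$, $aF_h+a'F_{h'}$ or $F_hF_{h'}$.

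A \emph{run} is one execution of an algorithm of the scheme, and its \emph{transcript} is its list of queries and answers. Without loss of generality, a run checks every operand with $\valid$ before using it and makes no ill-formed query. A label \emph{occurs} in a run if it is the argument of a $\valid$ query or the answer to a group query. The \emph{items} of a run are the labels that occur in it and the inputs of its hash queries. A label is a \emph{source} of the run if it first occurs as the argument of $\valid$. From now on, $T$ denotes a polynomial bound on the number of queries of any run, and hence on its number of items.

A \emph{process} is a sequence of runs that makes at most $Q$ queries, for some polynomial $Q$. A \emph{guess} is a label whose first occurrence in the whole process is as the argument of $\valid$. Sampling the oracles lazily gives two facts, for large $\lambda$.
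\begin{description}
\item[(G1)] Given the past, a query produces a guess with probability at most $p/(2^\ell-Q)\le2^{1-\ell/2}$. Hence a process makes $j$ or more guesses with probability at most $(Q2^{1-\ell/2})^j\le2^{-j\ell/3}$.
\item[(G2)] Given the past and the logarithms of all labels seen, the answer to a group query is either a determined earlier label, or a new label whose string is within statistical distance $Q2^{-\ell}$ of uniform. The hash of a new input is uniform.
\end{description}

\subsection{Learning the advice}

\begin{lemma}\label{lem:learn}
Let $(\Phi_\alpha)_{\alpha\in\{0,1\}^L}$ be a fixed family of predicates. Let a random environment $\omega$ determine distributions $P_0^\omega,P_1^\omega$ and an advice string $\alpha(\omega)$. Put
\[
g_\omega(\alpha)=P_1^\omega(\Phi_\alpha=1)-P_0^\omega(\Phi_\alpha=1),
\]
and suppose that $\E_\omega\, g_\omega(\alpha(\omega))\ge\gamma>0$. There is an algorithm which does not know $\omega$, receives $O((L+\log(2/\gamma))/\gamma^2)$ independent samples from each of $P_0^\omega$ and $P_1^\omega$, and distinguishes a further sample of $P_1^\omega$ from one of $P_0^\omega$ with advantage at least $\gamma/2$.
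\end{lemma}

\begin{proof}
Choose the $\alpha$ that maximizes the empirical estimate of $g_\omega(\alpha)$, and apply $\Phi_\alpha$ to the further sample. Fix $\omega$. By Hoeffding's inequality and a union bound, all $2^L$ estimates are within $\gamma/8$ of their means, except with probability $\gamma/8$. When they are, the chosen predicate has gap at least $g_\omega(\alpha(\omega))-\gamma/4$. Otherwise it loses at most $2$. The expected gap is at least $\gamma-\gamma/4-\gamma/4$.
\end{proof}

Our predicates make no oracle queries. Their advice may contain secret keys and discrete logarithms, since only its length matters.

\section{The relations observed during decryption}

Fix a scheme with ciphertexts of size $s$, for a class with a cross of polynomially bounded size $N$. Set
\[
m=3s,\qquad \eps=\frac1{8N^3}.
\]

\subsection{The experiment}

The experiment has polynomial parameters $R\ge0$ and $M\ge1$, and a \emph{test message} $z$ among the $2N$ messages of the cross. It is a device for the analysis. Each of our adversaries will see only a part of it.

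\medskip\noindent\textbf{Preparation.}
\begin{enumerate}[noitemsep]
\item Run $\SetUp$. Encrypt each of the $2N$ messages $R$ times. These are the \emph{training ciphertexts}.
\item For $i=1,\dots,M$, draw a uniform bit $v_i$, generate a \emph{pool key} $\kappa_i$ for $c_{v_i}$, and decrypt every training ciphertext with it.
\item For each $(i,j)$, generate a \emph{cross key} $\kappa_{ij}$ for $f_{ij}$.
\item Draw an independent uniform $I\in\{0,\dots,M-1\}$. The pool keys $\kappa_1,\dots,\kappa_I$ are \emph{active}.
\end{enumerate}
\textbf{Test.} Compute $\ct\gets\Enc(\msk,z)$. The \emph{test run} of a key $\kappa$ is the run $\Dec(\kappa,\ct)$.

\subsection{Attaching polynomials to labels}

Suppose that a polynomial $F_h$ over $\Z_p$ is attached to each label $h$ in a set $K$. Given a test run and a set $C$ of labels, we \emph{extend} $F$ as follows. Call a label of the run \emph{new} if it is outside $K$, and treat the new labels in order of first occurrence.
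\begin{itemize}[noitemsep]
\item If $h$ first occurs as the answer to a group query, $F_h$ is the value of that query under $F$.
\item If $h$ is a source and $h\in C$, then $F_h$ is the constant $\log h$.
\item If $h$ is a source and $h\notin C$, then $F_h$ is a new indeterminate, and $h$ is called a \emph{variable}.
\end{itemize}
The \emph{relations} of the run are the polynomials
\begin{align}
&(\text{value of the query under }F)-F_{\text{answer}} &&\text{for each group query of the run},\label{rel:query}\\
&F_h-\log h &&\text{for each new label }h\in C.\label{rel:const}
\end{align}
If this is the test run of $\kappa$, we write $\Rel(\kappa)$ for their linear span.

\textbf{Pool keys.} Let $K_0$ be the set of labels that occur in step 1, with $F_h=\log h$. At \emph{stage $i$}, for $i=1,\dots,M$, let $C_i$ be the set of labels that occur in the generation of $\kappa_i$ or in its decryptions of training ciphertexts. Extend $F$ from $K_{i-1}$ to the test run of $\kappa_i$, with $C=C_i$. Then put $F_h=\log h$ for the labels of $C_i$ that have no polynomial yet. Let $K_i$ be the resulting domain, and let
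\[
W_i=\Rel(\kappa_1)+\dots+\Rel(\kappa_i),\qquad W_0=\{0\}.
\]
These stages do not depend on $I$.

\textbf{Cross keys.} For each cross key $\kappa$ separately, extend $F$ from $K_I$ to the test run of $\kappa$. Here $C$ is the set of labels that occur in the generation of $\kappa$.

\medskip
By induction, $F_h$ takes the value $\log h$ when each variable is set to its logarithm. All relations vanish at this \emph{true point}. Let $\tp$ be the linear map that sends a polynomial to its homogeneous part of degree $d$.

\begin{lemma}\label{lem:top}
All the polynomials above have degree at most $d$. In an extension, their images under $\tp$ do not depend on the constants assigned to the new sources in $C$.
\end{lemma}

\begin{proof}
We show by induction that, for $h$ of type $\tau$, the polynomial $F_h$ has degree at most $\deg\tau$, and its homogeneous part of degree $\deg\tau$ does not depend on those constants. This holds for constants and variables because $\deg\tau\ge1$, and it is preserved by linear combinations. For a product, the part of degree $\deg\tau+\deg\tau'$ is the product of the parts of degrees $\deg\tau$ and $\deg\tau'$. The same argument applies to the value of any query, and so to the relations.
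\end{proof}

\begin{lemma}\label{lem:vars}
Except with negligible probability, stages $1,\dots,M$ create at most $m$ variables in total.
\end{lemma}

\begin{proof}
For a fixed string $w$ of at most $s\ell$ bits, consider the following process. Perform step 1. Then, for each $i$ in turn, generate $\kappa_i$, decrypt the training ciphertexts with it, and run $\Dec(\kappa_i,w)$. Use the same oracles and coins as in the experiment.

By (G1), this process makes more than $m$ guesses with probability at most $2^{-(3s+1)\ell/3}$. There are fewer than $2^{s\ell+1}$ strings $w$. So, except with probability $2^{1-\ell/3}$, no $w$ leads to more than $m$ guesses. For $w=\ct$, every variable is a guess: it is a source of the $i$-th test run for some $i$, and it lies outside $K_{i-1}\cup C_i$, which contains all labels of the earlier runs.
\end{proof}

\subsection{Isolated and saturated keys}

For a cross key $\kappa$, let $\Gamma_\kappa$ consist of the items of the encryption of $\ct$, and the items of the generations and test runs of all the \emph{other} cross keys. Then $|\Gamma_\kappa|\le2N^2T$.

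\begin{definition}
A cross key $\kappa$ is
\begin{itemize}[noitemsep]
\item \emph{isolated} if every item of its test run that lies in $\Gamma_\kappa$ is also an item of the test run of an active pool key;
\item \emph{regular} if its extension creates no variable;
\item \emph{saturated} if $\tp\Rel(\kappa)\subseteq\tp W_I$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
Except with negligible probability, every isolated cross key is regular.
\end{lemma}

\begin{proof}
Apply (G1) to the process consisting of $\SetUp$, the generation of $\kappa$, the encryption of $\ct$ and the test run of $\kappa$. Except with negligible probability, each source of the last run occurs in one of the first three. In the first case it is in $K_0$, and in the second it is in $C$. In the third it is in $K_I$, by isolation. Take a union bound over the $N^2$ keys.
\end{proof}

\section{Predicting the missing key}

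\begin{proposition}\label{prop:main}
Suppose that the scheme is message-hiding, and fix polynomials $R$ and $M$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If, for all large $\lambda$ and every test message, each cross key is isolated with probability at least $1-\eps$, then $\binom{m+d}{d}\ge N/2+1$ for all large $\lambda$.
\item If the same hypothesis holds for ``isolated and saturated'', then $\binom{m+d-1}{d-1}\ge N/2+1$ for all large $\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $e=d$ in case (a) and $e=d-1$ in case (b), and put $D=\binom{m+e}{e}-1$. Suppose that the conclusion fails for infinitely many $\lambda$. For those values, $2D\le N-1$.

Choose $a,b\in\{1,\dots,N\}$ uniformly and independently, and let $z$ be $x_a$ or $y_b$. The \emph{available} keys are the active pool keys, the keys $\kappa_{aj}$ with $j\ne b$, and the keys $\kappa_{ib}$ with $i\ne a$. Their functions agree on $x_a$ and $y_b$. Call the experiment \emph{good} if all cross keys are isolated and regular, and
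\begin{equation}\label{eq:span}
\Rel(\kappa_{ab})\subseteq\sum_{\kappa\text{ available}}\Rel(\kappa).
\end{equation}

\medskip\noindent\textbf{Step 1: the probability of a good experiment.}
By the hypothesis and Lemmas~\ref{lem:vars} and~\ref{lem:regular}, the following holds except with probability $N^2\eps+\negl(\lambda)$. There are at most $m$ variables, all cross keys are isolated and regular, and in case (b) they are all saturated. Assume this.

Let $V$ be the space of polynomials of degree at most $e$, in the variables of stages $1,\dots,I$, that vanish at the true point. Then $\dim V\le D$. We claim that $\Rel(\kappa)\subseteq W_I+V$ for every cross key $\kappa$. This is immediate in case (a). In case (b), subtract from a relation an element of $W_I$ with the same top part. The difference has degree at most $d-1$ and vanishes at the true point.

Let $z=x_a$. Call $j$ \emph{essential} if
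\[
\Rel(\kappa_{aj})\not\subseteq W_I+\sum_{j'\ne j}\Rel(\kappa_{aj'}).
\]
For each essential $j$, pick an element of the left side that is outside the right side. These elements are linearly independent modulo $W_I$, so at most $D$ indices are essential. The index $b$ is independent of $a$ and of the experiment for $x_a$. It is therefore essential with probability at most $D/N$, and otherwise \eqref{eq:span} holds. For $z=y_b$, use the column and the independence of $a$. In both cases,
\begin{equation}\label{eq:good}
\Pr[\text{not good}]\le D/N+N^2\eps+\negl(\lambda).
\end{equation}

\medskip\noindent\textbf{Step 2: the predictor.}
The \emph{advice} consists of $\kappa_{ab}$, the transcripts of the preparation with the inactive pool keys left out, and the logarithms of all labels in those transcripts. It has polynomial length. It depends neither on $\ct$ nor on the choice between $x_a$ and $y_b$.

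A \emph{sample} consists of $\ct$, the transcripts of the test runs of the available keys, and a tape $\rho=(\rho_1,\dots,\rho_T)$ of independent uniform $\ell$-bit strings.

The predictor $\Pred$ executes $\Dec(\kappa_{ab},\ct)$ without an oracle. An item is \emph{known} if it belongs to a transcript of the advice, to a transcript of the sample, or to the part of the execution already simulated. The predictor keeps a system of equations over $\Z_p$, with one unknown $u_h$ for each known label. The system contains $u_h=\log h$ for each label of the advice. For each group query in the sample, or already simulated, it contains the equation stating that the value of the query under $u$ is $u_{\text{answer}}$. The $t$-th query is answered as follows.
\begin{itemize}[noitemsep]
\item $\valid(h)$ is answered positively exactly when $h$ is a known label.
\item $\hash(w)$ receives its recorded answer if $w$ is known, and $\rho_t$ otherwise.
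\item For a group query with output type $\tau$, say that a known label $h$ of type $\tau$ is \emph{forced} if every solution $u$ of the system gives the query the value $u_h$. The answer is the first forced label if there is one, and $(\tau,\rho_t)$ otherwise.
\end{itemize}
The predictor outputs $1$ if the execution returns $1$, and $0$ otherwise.

\medskip\noindent\textbf{Step 3: the predictor follows the real run.}
Consider the process formed by the runs recorded in the advice, the encryption of $\ct$, the test runs of the available keys, and finally the test run of $\kappa_{ab}$. Define a tape $\rho^*$ from this last run. If its $t$-th query returns a label that has not yet occurred in the process, or hashes an input not yet hashed in the process, let $\rho^*_t$ be the string returned. Otherwise draw $\rho_t^*$ uniformly. By (G2), replacing $\rho$ with $\rho^*$ changes the joint distribution of advice and sample only negligibly.

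We claim that, in a good experiment, $\Pred$ with tape $\rho^*$ reproduces the test run of $\kappa_{ab}$. Suppose that it has reproduced the first $t-1$ answers. Then all known labels are genuine, and their logarithms solve the system.

Let $u$ be any solution, and let $\xi$ be the point that gives each variable $h$ the value $u_h$. Following the definition of $F$, we get $u_h=F_h(\xi)$ for all $h\in K_I$. Indeed, each constant comes from a label of the advice, and each use of a group query is an equation of the system. The same induction applies to the extension for each available cross key, and to the part of the run of $\kappa_{ab}$ already reproduced, because these keys are regular. It follows that the relations \eqref{rel:query} and \eqref{rel:const} of all available keys vanish at $\xi$. By \eqref{eq:span},
\begin{equation}\label{eq:vanish}
\text{every polynomial in }\Rel(\kappa_{ab})\text{ vanishes at }\xi .
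\end{equation}
Below, $F$ refers to the extension for $\kappa_{ab}$. We distinguish four cases for the $t$-th query.

\emph{A validity query.} If the argument is not a label, it is not a known label. If it is a label, it has either occurred earlier in this run or is a source. By regularity, a source lies in $K_I$ or occurs in the generation of $\kappa_{ab}$. So it is known, and the answer is right.

\emph{A hash query.} A known input is answered correctly. An input that is not known was not hashed during the encryption of $\ct$, by isolation. It is thus new in the process, and the real answer is $\rho_t^*$.

\emph{A group query whose real answer $h$ is not known.} Since the true logarithms solve the system, only the real answer can be forced. So no label is forced. By isolation, $h$ does not occur in the encryption of $\ct$. It is thus new in the process, and equals $(\tau,\rho^*_t)$.

\emph{A group query whose real answer $h$ is known.} By \eqref{eq:vanish}, applied to the relation \eqref{rel:query} of this query, its value under $u$ is $F_h(\xi)$. If $h\in K_I$, or if $h$ occurred earlier in the run, we already know that $F_h(\xi)=u_h$. Otherwise $h$ occurs in the generation of some cross key or in the test run of an available cross key. As $h\notin K_I$, isolation excludes every cross key other than $\kappa_{ab}$. Hence $h$ occurs in the generation of $\kappa_{ab}$, and $F_h-\log h$ is one of the relations \eqref{rel:const}. By \eqref{eq:vanish}, $F_h(\xi)=\log h=u_h$. Since $u$ was arbitrary, $h$ is forced, and no other label is. This proves the claim.

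\medskip\noindent\textbf{Step 4: the attack.}
By correctness, \eqref{eq:good} and Step 3, the predictor outputs $f_{ab}(z)$ except with probability $D/N+N^2\eps+\negl(\lambda)$, for each of the two choices of $z$. Hence
\[
\Pr[\Pred=1\mid z=y_b]-\Pr[\Pred=1\mid z=x_a]\ \ge\ 1-\frac{2D}N-2N^2\eps-\negl(\lambda)\ \ge\ \frac1{2N}.
\]
Apply Lemma~\ref{lem:learn}, where the environment consists of the oracles, the preparation and $(a,b)$.

The resulting adversary chooses $a$, $b$, $I$ and the bits $v_i$. It requests the available keys, polynomially many encryptions of $x_a$ and of $y_b$, and one encryption of the pair $(x_a,y_b)$. These requests are admissible. It forms the samples by running $\Dec$ and drawing tapes. The other parts of the preparation enter only through the advice, and are never requested. The adversary makes polynomially many queries and has advantage at least $1/(4N)$ for infinitely many $\lambda$. This contradicts message hiding.
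\end{proof}

\section{Proof of the lower bound for hidden functions}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
We verify the hypothesis of Proposition~\ref{prop:main}(b), with
\[
E=2N^2T+m+m^d,\qquad R=\lceil 4T/\eps\rceil,\qquad M=\lceil 8E/\eps\rceil .
\]
Fix a test message $z$ and a cross key $\kappa$. Let $f$ be its function, and let $v=f(z)$.

\medskip\noindent\textbf{A test on keys.}
Let the environment $\omega$ consist of the oracles and all random choices of the experiment, except the coins that generate $\kappa$, and the bits and coins that generate the inactive pool keys. The \emph{sample} of a key consists of its decryption transcripts on $\ct$ and on the $R$ training ciphertexts of $z$. The \emph{advice} consists of:
\begin{itemize}[noitemsep]
\item the table $(h,F_h)_{h\in K_I}$ and a basis of $\tp W_I$;
\item the set $\Gamma'$ of items of $\Gamma_\kappa$ that belong to no test run of an active pool key.
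\end{itemize}
The advice is determined by $\omega$. It has polynomial length, since $|K_I|$ is polynomial and the polynomials have constant degree in at most $MT$ variables.

Given a sample, the test extends $F$ from $K_I$ to the transcript on $\ct$, assigning the constant $0$ to every new source. It \emph{accepts} if all of the following hold.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The transcript on $\ct$ has no item in $\Gamma'$.
\item The top part of each relation \eqref{rel:query} lies in $\tp W_I$.
\item $\tp F_h\in\tp W_I$ for each new label $h$ that also occurs in one of the $R$ training transcripts.
\end{enumerate}
The test needs no oracle, and no logarithm of a new label.

\medskip\noindent\textbf{A fresh constant key is accepted.}
Call stage $i$ \emph{eventful} if it creates a variable, or if $\tp W_i\ne\tp W_{i-1}$, or if its test run has an item of $\Gamma_\kappa$ that belongs to no earlier pool test run. When there are at most $m$ variables, these three events happen at most $m$, $m^d$ and $2N^2T$ times, respectively. Since $I$ is independent of the stages and of $\Gamma_\kappa$, Lemma~\ref{lem:vars} shows that stage $I+1$ is eventful with probability at most $E/M+\negl(\lambda)$.

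If stage $I+1$ is not eventful, the test accepts $\kappa_{I+1}$. Condition (i) is immediate. No variable is created, so by Lemma~\ref{lem:top} the test computes the same top parts as stage $I+1$. The labels in (iii) belong to $C_{I+1}$. Thus all the top parts in (ii) and (iii) lie in $\tp\Rel(\kappa_{I+1})\subseteq\tp W_{I+1}=\tp W_I$.

The bit $v_{I+1}$ is uniform and independent of $\omega$. Conditioning on $v_{I+1}=v$, we conclude that a fresh key for $c_v$ is rejected with probability at most
\[
2E/M+\negl(\lambda)\le\eps/4+\negl(\lambda).
\]

\medskip\noindent\textbf{The cross key is accepted.}
Given $\omega$, the key $\kappa$ is a fresh key for $f$. Suppose that, for infinitely many $\lambda$ and some choice of $z$ and $\kappa$, its rejection probability exceeds that of a fresh key for $c_v$ by $\eps/4$ or more.

Consider an adversary that requests $R+1$ encryptions of $z$, polynomially many keys for each of the pairs $(c_v,c_v)$ and $(f,f)$, and one key for the pair $(c_v,f)$. This is admissible, because $f(z)=c_v(z)$ and no other message is requested. The adversary forms the sample of each key by running $\Dec$. By Lemma~\ref{lem:learn}, applied to the rejection predicate, it obtains advantage at least $\eps/8$. This contradicts function hiding.

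So, for all large $\lambda$ and all $z$ and $\kappa$, the test rejects $\kappa$ with probability at most $\eps/2+\negl(\lambda)$.

\medskip\noindent\textbf{Acceptance gives isolation and saturation.}
Condition on the oracles, on $\SetUp$ and on the generation of $\kappa$. The $R+1$ encryptions of $z$ are then independent and identically distributed. A fixed label therefore occurs in the decryption of $\ct$ by $\kappa$, and in none of the other $R$ decryptions, with probability at most $1/(R+1)$. At most $T$ labels occur in the generation of $\kappa$. So, except with probability $T/(R+1)\le\eps/4$, each of them that occurs in the test run of $\kappa$ also occurs in a training transcript of its sample.

Suppose that this holds, that the test accepts $\kappa$, and that the conclusion of Lemma~\ref{lem:regular} holds. By (i), $\kappa$ is isolated, and hence regular. By Lemma~\ref{lem:top}, the test has computed the top parts of the actual extension for $\kappa$. Condition (ii) covers the relations \eqref{rel:query}, and condition (iii) covers the relations \eqref{rel:const}. Thus $\kappa$ is saturated.

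The total failure probability is at most $3\eps/4+\negl(\lambda)\le\eps$. A function-hiding scheme is message-hiding, so Proposition~\ref{prop:main}(b) applies with $m=3s$.
\end{proof}

\section{Proof of the lower bound for public functions}

\begin{proof}[Proof of Theorem~\ref{thm:public}]
Let $\nu=\lfloor n/(k+2)\rfloor$ and $N=\lfloor\nu^k/2\rfloor$. We build a scheme for the abstract cross of size $N$, with the same ciphertext size, and verify the hypothesis of Proposition~\ref{prop:main}(a).

\medskip\noindent\textbf{A randomized cross.}
Identify the $2N$ messages of the cross with distinct tuples $y\in\{1,\dots,\nu\}^k$. The new setup runs the original one. It also draws a uniform \emph{pad} $\theta_y\in\F^2$ for each message, and stores the pads in the master key. To encrypt $y$, encrypt the point
\[
\hat y=\big(e_{y_1}\otimes(1,\theta_y),\ e_{y_2},\dots,e_{y_k}\big)\in\F^{(k+2)\nu},
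\]
completed with zeros.

For each $y$, multiply each of the three coordinates in position $y_1$ of the first block by the coordinates in positions $y_2,\dots,y_k$ of the other blocks. This gives three monomials of degree $k$. They take the values $(1,\theta_y)$ at $\hat y$, and they vanish at the points of all other messages. To generate a key for a function $f$ of the cross, draw an independent uniform $r_y\in\F^2$ for each $y$, and give these three monomials the coefficients
\[
\big(f(y)-\langle r_y,\theta_y\rangle,\ r_y\big).
\]
Then run the original $\KeyGen$ on the resulting polynomial. Its value at each $\hat y$ is $f(y)\in\{0,1\}$, so the new scheme is correct. It is message-hiding, because a reduction can draw the pads and the vectors $r_y$ itself.

\medskip\noindent\textbf{Pairwise independence.}
Take $R=0$ and fix a test message $z$. Condition on the oracles, the original setup, the pad $\theta_z$ and the coins used to produce $\ct$. The other pads remain independent and uniform.

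Let $\mu_v$ be the following distribution on polynomials. The three coefficients for $z$ are drawn as above with $f(z)=v$. Those for each $y\ne z$ are independent and uniform in $\F^3$. Let $\mu=(\mu_0+\mu_1)/2$.

Consider the polynomials drawn for two different keys, with functions $f$ and $f'$. For $y\ne z$, the vectors $r_y$ and $r'_y$ are linearly independent except with probability at most $2/|\F|$. When they are, $(\langle r_y,\theta_y\rangle,\langle r'_y,\theta_y\rangle)$ is uniform in $\F^2$. The pair of polynomials is therefore within statistical distance
\[
\eta=4N/|\F|=\negl(\lambda)
\]
of $\mu_{f(z)}\times\mu_{f'(z)}$. For two pool keys, it is within $\eta$ of $\mu\times\mu$.

\medskip\noindent\textbf{Isolation.}
Set
\[
\delta=\frac{\eps}{16N^2T},\qquad I_0=\left\lceil\frac{16T}{\eps\delta^3}\right\rceil,\qquad M=\lceil 4I_0/\eps\rceil .
\]
The \emph{weight} of an item is the probability that it belongs to the test run of a fresh key for a polynomial drawn from $\mu$. Call the item \emph{heavy} if its weight is at least $\delta$, and \emph{light} otherwise. The weights sum to at most $T$, so there are at most $T/\delta$ heavy items.

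We have $I\ge I_0$ except with probability $\eps/4$. Fix such an $I$ and a heavy item, and count the active pool test runs that contain it. The count has mean at least $I(\delta-\eta)$. The covariance of two of its indicators is at most $3\eta$, so its variance is at most $I+3\eta I^2$. By Chebyshev's inequality, the count is zero with probability at most $4/(I\delta^2)+\negl(\lambda)$. Hence the active pool misses some heavy item with probability at most
\[
\frac{4T}{I_0\delta^3}+\negl(\lambda)\le\frac\eps4+\negl(\lambda).
\]

Now fix a cross key $\kappa$. Since $\mu_v\le2\mu$, a fixed light item belongs to the test run of a key drawn from $\mu_v$ with probability at most $2\delta$. The items of the encryption of $\ct$ are fixed by the conditioning. So the test run of $\kappa$ contains a light one among them with probability at most $2T\delta+\eta$.

For another cross key $\kappa'$, replace the two polynomials by independent ones, at a cost of $\eta$. Then condition on the generation and test run of $\kappa'$, which have at most $2T$ items. The test run of $\kappa$ contains a light one among them with probability at most $4T\delta$. Summing over $\kappa'$, this test run contains a light item of $\Gamma_\kappa$ with probability at most
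\[
4N^2T\delta+\negl(\lambda)=\frac\eps4+\negl(\lambda).
\]

Outside these events, every item that the test run of $\kappa$ shares with $\Gamma_\kappa$ is heavy, and is seen by the active pool. So $\kappa$ is isolated with probability at least $1-3\eps/4-\negl(\lambda)\ge1-\eps$. Proposition~\ref{prop:main}(a) gives
\[
\binom{3s+d}{d}\ \ge\ \frac N2+1\ \ge\ \frac{\nu^k}{4}.
\]
The left side is at most $(3s+1)^d$, and therefore $s=\Omega(n^{k/d})$.
\end{proof}

\end{document}
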